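\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Left-Tail of Sums and Integrals of Correlated Log-normal Variates at Every H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outage probabilities and portfolio losses lead to the left-tail of a sum of correlated Log-normal variates. The sharp formulas behind the efficient estimators of this tail hold for a fixed number of terms, whereas the terms are often samples of a rough random field. We show that a saddle-point formula with finitely many explicit corrections determines the left-tail for every Gaussian field on a compact subset of $\R^d$ that is H\"older continuous in mean square. For the exponent $H$, the formula of order $\lfloor d/(2H)\rfloor+1$ suffices. It gives the probability within a bounded factor, uniformly in the threshold, the number of terms and the weights. For a fixed sum or integral, it gives the exact asymptotics as the threshold tends to zero, provided that the minimal variance of an average of the field is positive and that a non-degeneracy condition of Gulisashvili--Tankov type holds. The last condition can be removed by conditioning on a number of Gaussian coordinates that grows arbitrarily slowly. The main tool is an error bound at every order, valid for any covariance matrix, whose constant depends only on the order and on the largest variance. Finally, we work out the formula for a fractional field on the torus, where a finite series of fractional powers of the logarithm of the threshold appears in the exponent.
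\end{abstract}

\section{Introduction}

The probability $\alpha(\gamma)$ that a sum $S$ of correlated Log-normal variates is at most $\gamma$ is the outage probability of a diversity receiver, and also the probability of a large loss on a portfolio. In many models the terms are samples of one random field, such as the shadowing over a region or the volatility along a path. Their number $N$ is then large, and the limiting object is an integral $S=\int e^{Y}dm$. The fields in use are rough. The exponential correlation model for shadowing \cite{Gud} has H\"older exponent $H=1/2$, and models of volatility use $H$ close to $0.1$ \cite{GJR}.

For fixed $N$, much is known. Gulisashvili and Tankov \cite{GT} found an asymptotic equivalent of $\alpha(\gamma)$ under a non-degeneracy condition, and derived an importance sampling scheme from it. When one component dominates, Alouini, Ben Rached, Kammoun and Tempone \cite{ABKT} used this equivalent as a control variate and obtained a vanishing relative error; see also \cite{BSM}. Saddle-point methods were developed in \cite{AJR} for independent terms, and in \cite{LAJR} for the Laplace transform of a correlated sum. The constants in the results for correlated sums depend on the whole covariance matrix, so these results say nothing when the sampling of a field is refined.

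For integrals, the right-tail of smooth fields was determined by Liu \cite{Liu}. The left-tail is a different problem, because the whole field has to be low. The best general result we know is due to Komorowski and Wi\'sniewolski \cite{KW}. With $L=\log(1/\gamma)$, and under assumptions on the covariance and on its equilibrium measure, they prove that
$\log\alpha(\gamma)=-L^2/(2\sigma_*^2)+cL+o(L)$,
where $\sigma_*^2$ is the minimal variance of an average of the field. This leaves an undetermined factor $e^{o(L)}$. The difficulty is that the event constrains a growing number of modes, and their small departures from normality add up. The high-dimensional Laplace expansions of \cite{KK} control such an accumulation as long as the dimension is small compared with the large parameter. We need a bound in which the dimension does not appear.

In this paper we determine the missing factor at every H\"older regularity. For each $k\ge1$ we define an explicit approximation $\cL_k$ of the Laplace transform $\cL$ of $S$. It comes from a minimization problem that contains a determinant and $k-1$ corrections. Theorem~\ref{thm:exp} bounds the error of the underlying expansion for every covariance matrix, with a constant that depends only on $k$ and on the largest variance. Let now $Y$ be $H$-H\"older in mean square on a compact subset of $\R^d$, and let $k>d/(2H)$. Theorem~\ref{thm:all} recovers $\alpha(\gamma)$ from $\cL_k$ within a bounded factor, for all thresholds, sampling points and weights at once. Our main result, Theorem~\ref{thm:main}, states that
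\begin{align}\label{main}
\alpha(\gamma)\sim\frac{\sigma_*}{\sqrt{2\pi\log(1/\gamma)}}\;\inf_{\theta>0}e^{\theta\gamma}\cL_k(\theta),\qquad\gamma\to0,
\end{align}
if $\sigma_*>0$ and the analogue of the condition of \cite{GT} holds. Without that condition, \eqref{main} remains true for a version of $\cL_k$ that is conditioned on arbitrarily slowly many Gaussian coordinates. The corrections are needed. For a stationary field with $H=1/2$ on the two-dimensional torus, Theorem~\ref{thm:torus} gives
\[
\alpha(\gamma)\sim c\,L^{-1/2}\exp\Big(-\frac{L^2}{2\sigma_*^2}-c_1L^{2/3}+c_2L^{1/3}\Big),\qquad c,c_1,c_2>0,
\]
and the determinant alone gives the wrong value of $c_2$. All these formulas are deterministic. We do not construct a new Monte Carlo estimator, and we do not track the constants in the error bounds.

The corrections themselves are classical: they form the loop expansion of the effective action in field theory \cite{Jac,Et}. Estimating a partition function by an explicit Brownian drift is an idea of Barashkov and Gubinelli \cite{BG}, and polynomial changes of variables are used for the same purpose in \cite{KK}. What we add is an estimate of the successive drifts in Schatten norms. Each order improves the summability of the next one, until the remainder is of Hilbert--Schmidt class.

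Section 2 fixes the notation and recalls the tools. Section 3 defines the saddle-point formula. Section 4 proves the error bounds and the main result, and Section 5 treats the fractional field on the torus.

\section{Problem Setting}

Let $T$ be a compact metric space and $Y$ a centered Gaussian field on $T$ with continuous paths and $\var[Y(x)]\le\sigma^2$. We write $Y(x)=Z(a_x)$, where $Z$ is an isonormal process on a separable Hilbert space $\cH$ and $x\mapsto a_x\in\cH$ is continuous. The covariance is $\ip{a_x}{a_y}$, and it may be singular. For a finite measure $m\neq0$ on $T$ we put
\[
S=\int_Te^{Y(x)}m(dx),\qquad\alpha(\gamma)=P(S\le\gamma),\qquad\cL(\theta)=\E[e^{-\theta S}].
\]
Replacing $T$ by the support of $m$, we assume that $m$ has full support. A sum of $N$ Log-normal variates with log-means $\mu_i$ is the case $T=\{1,\dots,N\}$, $m(\{i\})=e^{\mu_i}$, $\cH=\R^N$. We denote by $\E_\theta$ and $\var_\theta$ the mean and the variance under $dP_\theta=e^{-\theta S}dP/\cL(\theta)$, and we set
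\begin{align}\label{M}
M_\theta(dx)=\theta\,\E_\theta[e^{Y(x)}]\,m(dx),\qquad h_\theta=-\int_Ta_x\,M_\theta(dx).
\end{align}
Gaussian integration by parts shows that $h_\theta$ is the mean of $Z$ under $P_\theta$.

An integer $k\ge1$ is fixed throughout. Until Section 5, $C$ denotes constants that depend only on $k$ and on the upper bound $\sigma$. The standard Gaussian law on $\R^N$ is $\cN$, and $\KL$ is the relative entropy.

\subsection{Review of Log-Concave Measures}

If $\rho\propto e^{-U}$ on $\R^N$ and $\nabla^2U$ is positive definite, the Brascamp--Lieb inequality \cite{BL} gives
\begin{align}\label{BL}
\var_\rho[\ip b\omega]\le\E_\rho\ip b{(\nabla^2U)^{-1}b}.
\end{align}
If $\nabla^2U\succeq K^{-1}$ for a constant matrix $K$, we may apply \eqref{BL} to all exponential tilts of $\rho$, and we obtain
\begin{align}\label{subg}
\E_\rho\, e^{\ip b{\omega-\E_\rho\omega}}\le e^{\ip b{Kb}/2}.
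\end{align}
Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem, see \cite{BL}). Hence $\gamma\mapsto\alpha(\gamma)$ and $t\mapsto\cL(e^t)$ are log-concave, first for finite sums and then for integrals by approximation.

A real variable $X$ with log-concave density $f$, mean $0$ and variance $1$ satisfies \cite[Section 5]{LV}
\begin{align}\label{onedim}
f\le1,\quad f(0)\ge\tfrac18,\quad P(\pm X\ge0)\ge e^{-1},\quad P(|X|>t)\le e^{1-t}.
\end{align}
Finally, log-concave densities whose laws converge weakly to the standard normal law converge pointwise to its density \cite[Proposition 2]{CS}.

\subsection{Review of the Drift Representation of Entropy}

Let $B$ be a standard Brownian motion in $\R^N$ on $[0,1]$, with natural filtration $(\mathcal F_s)$. If $u$ is adapted and square integrable, and $\rho$ is the law of $B_1+\int_0^1u_s\,ds$, then \cite{Fo,Le}
\begin{align}\label{follmer}
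\KL(\rho\|\cN)\le\frac12\,\E\int_0^1|u_s|^2ds.
\end{align}
Conversely, let $\rho=f\cN$ with $\|\nabla^2\log f\|\le1/2$. Then some adapted $u$ produces the law $\rho$ with equality in \eqref{follmer}. It is F\"ollmer's drift $\nabla\log P_{1-s}f$, evaluated along the controlled path, where $P_s$ is the heat semigroup. This drift is Lipschitz in space, by \eqref{BL} and the Cram\'er--Rao inequality, so the controlled path is adapted to $B$.

\subsection{Assumptions}

Let $n(r)$ be the least number of closed balls of radius $r$ in $\cH$ that cover $\{a_x:x\in T\}$, and let
\[
J_k(\delta)=\int_0^\delta r^{2k-1}n(r)\,dr.
\]
\textbf{Assumption A}: $J_k(\sigma)<\infty$.

If $T\subset\R^d$ and $\E[(Y(x)-Y(y))^2]\le c|x-y|^{2H}$, then $n(r)=O(r^{-d/H})$, and Assumption A holds with $k=\lfloor d/(2H)\rfloor+1$. Restricting the field to a subset of $T$ does not increase $J_k$. A bound in terms of $J_k$ is therefore uniform over all sums sampled from one field.

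The minimal variance of an average is
\[
\sigma_*^2=\min_\nu\Big|\int_Ta_x\,\nu(dx)\Big|^2,
\]
where $\nu$ runs over the probability measures on $T$. The minimizers are called equilibrium measures. They share one barycenter, the point of least norm in the closed convex hull of the $a_x$. When $\sigma_*>0$, we write this barycenter as $\sigma_*^2h_*$ and put $v(x)=\ip{a_x}{h_*}$. Then $v\ge1$ on $T$, and every equilibrium measure is carried by $T_0=\{v=1\}$.

\medskip\noindent
\textbf{Assumption B}: $\sigma_*>0$, and for every equilibrium measure $\nu$ and every $x\in T_0$, the vector $a_x$ lies in the closed linear span of $\{a_y:y\in\operatorname{supp}\nu\}$.
\medskip

It suffices that $\sigma_*>0$ and that each equilibrium measure has support $T_0$. For a positive definite covariance matrix, Assumption B is exactly the condition of \cite{GT}. The setting of \cite{ABKT} is the case where $T_0$ is a single point.

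\section{Saddle-Point Approach}

For a finite measure $\lambda$ on $T$, define
\[
K_\lambda=I+\int_Ta_x\otimes a_x\,\lambda(dx),\qquad G_\lambda(x,y)=\ip{a_x}{K_\lambda^{-1}a_y}.
\]
For a finite sum with covariance matrix $\Sigma$, this is $G_\lambda=(I+\Sigma\operatorname{diag}\lambda)^{-1}\Sigma$. Let $F_1(\lambda)=\frac12\log\det K_\lambda$. For $\ell\ge2$ let
\begin{align}\label{Fl}
F_\ell(\lambda)=\sum_{(V,E)}\frac{(-1)^{|V|+1}}{|\mathrm{Aut}(V,E)|}\int_{T^V}\prod_{ij\in E}G_\lambda(x_i,x_j)\prod_{i\in V}\lambda(dx_i).
\end{align}
The sum is finite. It runs over the isomorphism classes of connected multigraphs with $|E|-|V|+1=\ell$ that have no bridge and no vertex of degree less than three. Loops are allowed, and automorphisms act on half-edges. For instance,
\[
F_2(\lambda)=\frac18\int G_\lambda(x,x)^2\lambda(dx)-\frac1{12}\iint G_\lambda(x,y)^3\lambda(dx)\lambda(dy).
\]
For $h\in\cH$ put $\lambda_{\theta,h}(dx)=\theta e^{\ip{a_x}h}m(dx)$. The approximation of order $k$ is
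\begin{align}\label{Lk}
\cL_k(\theta)=\exp\Big(-\inf_{h\in\cH}\Gamma_k(\theta,h)\Big),\qquad
\Gamma_k(\theta,h)=\frac{|h|^2}2+\lambda_{\theta,h}(T)+\sum_{\ell=1}^kF_\ell(\lambda_{\theta,h}).
\end{align}
The approximation of \cite{LAJR} minimizes the first two terms of $\Gamma_k$ and then adds $F_1$. Here the corrections take part in the minimization. The error will be measured by
\[
\eta_k(\lambda)=\int_TG_\lambda(x,x)^{k+1}\lambda(dx).
\]

Formula \eqref{Lk} is the truncation of an identity. For a finite sum, define
\[
F(\lambda)=\inf_{\rho\text{ centered}}\Big\{\KL(\rho\|\cN)+\sum_i\lambda_i\,\E_\rho\big[e^{\ip{a_i}z}-1\big]\Big\}\ge0,
\]
and $\Gamma(\theta,h)=\frac12|h|^2+\lambda_{\theta,h}(T)+F(\lambda_{\theta,h})$.

\begin{lem}\label{lem:var}
For a finite sum, $\Gamma(\theta,\cdot)$ is $1$-strongly convex. Its minimum equals $-\log\cL(\theta)$ and is attained at $h_\theta$.
\end{lem}

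\begin{proof}
Translating a centered law by $h$ adds $|h|^2/2$ to its entropy relative to $\cN$. Hence $\Gamma(\theta,h)$ is the infimum, over the laws $\rho$ with mean $h$, of
\[
\KL(\rho\|\cN)+\E_\rho[\theta S]=\KL(\rho\|P_\theta)-\log\cL(\theta).
\]
This gives the minimum and the minimizer. The infimum is attained by an exponential tilt of $P_\theta$. So $\Gamma(\theta,\cdot)+\log\cL(\theta)$ is the Legendre transform of $w\mapsto\log\E_\theta e^{\ip wZ}$, whose Hessian is at most $I$ by \eqref{BL}.
\end{proof}

We shall use one classical fact in fixed dimension. Replace $(a_i,\lambda_i)$ by $(\sqrt\hbar\,a_i,\lambda_i/\hbar)$, and call $F^\hbar$ the resulting value of $F$. For fixed $N$, $a$ and $\lambda$,
\begin{align}\label{classical}
F^\hbar=\sum_{\ell=1}^k\hbar^{\ell-1}F_\ell(\lambda)+O(\hbar^k),\qquad\hbar\to0.
\end{align}
Indeed, $\hbar F^\hbar$ is the value at zero of the Legendre transform of $\hbar$ times the log-partition function of the strongly convex action $\frac12|z|^2+\sum_i\lambda_i(e^{\ip{a_i}z}-1-\ip{a_i}z)$ with a linear source. The Laplace expansion of this function is locally uniform in the source. Its Legendre transform is the sum over bridgeless graphs \cite[Sections 3.13--3.14]{Et}. The remainder in \eqref{classical} depends on all the data, and the formula will serve only to identify coefficients.

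\section{Error Bounds and Exact Asymptotics}

\subsection{Finite Sums with Arbitrary Covariance}

In this subsection $T$ is finite and $\lambda$ is fixed. We write $K=K_\lambda$, $G_{ij}=G_\lambda(i,j)$, $\eta=\eta_k(\lambda)$ and $b_i=K^{-1/2}a_i$. Then
\begin{align}\label{frame}
\ip{b_i}{b_j}=G_{ij},\qquad\sum_i\lambda_i\,b_ib_i^t=I-K^{-1}\preceq I.
\end{align}
For a function $\varphi$, let
\[
\cE(\varphi)=\inf_{\rho\text{ centered}}\Big\{\KL(\rho\|\cN)+\sum_i\lambda_i\,\E_\rho\,\varphi(\ip{b_i}\omega)\Big\}.
\]
The change of variables $\omega=K^{1/2}z$ gives
\begin{align}\label{FE}
F(\lambda)=F_1(\lambda)+\cE(\varphi_0),\qquad\varphi_0(x)=e^x-1-x-x^2/2.
\end{align}
Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Define $\varphi_1$ by $\varphi_1(0)=\varphi_1'(0)=0$ and $\varphi_1''=\chi\varphi_0''$. Then $|\varphi_1''|\le1/2$, and $\varphi_1=\varphi_0$ near zero. The first lemma lets us work with $\varphi_1$.

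\begin{lem}\label{lem:trunc}
We have $|\cE(\varphi_0)-\cE(\varphi_1)|\le C\eta$.
\end{lem}

\begin{proof}
Let $\varphi\in\{\varphi_0,\varphi_1\}$ and $\xi_i=\ip{b_i}\omega$. The infimum $\cE(\varphi)$ is attained by $\rho\propto e^{-U}$, where $U=\frac12|\omega|^2+\sum_i\lambda_i\varphi(\xi_i)-\ip w\omega$ and $w$ is chosen so that $\rho$ is centered. By \eqref{frame},
\[
\nabla^2U=K^{-1}+\sum_j\lambda_jq_j\,b_jb_j^t,\qquad q_j=1+\varphi''(\xi_j)\ge\tfrac12e^{-|\xi_j|}.
\]
Since $\ip{b_i}{Kb_i}=|a_i|^2\le\sigma^2$, inequality \eqref{subg} gives $\E_\rho e^{t|\xi_i|}\le2e^{t^2\sigma^2/2}$. Next, $b_i=K^{-1}b_i+\sum_j\lambda_jG_{ij}b_j$, so the Cauchy--Schwarz inequality yields
\[
\ip{b_i}{(\nabla^2U)^{-1}b_i}\le\ip{b_i}{K^{-1}b_i}+\sum_j\lambda_jG_{ij}^2/q_j.
\]
With $q_j$ replaced by $1$, the right-hand side equals $G_{ii}$. Hence \eqref{BL} gives $\E_\rho\xi_i^2\le4e^{\sigma^2/2}G_{ii}$. The law of $\xi_i$ is log-concave, so $\E_\rho\xi_i^{4k+4}\le CG_{ii}^{2k+2}$ by \eqref{onedim}.

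Now $|\varphi_0-\varphi_1|(x)\le Cx^{2k+2}e^{|x|}$. By Cauchy--Schwarz again,
\[
\sum_i\lambda_i\,\E_\rho|\varphi_0-\varphi_1|(\xi_i)\le C\eta.
\]
It remains to use the minimizer of each problem as a competitor in the other.
\end{proof}

Let $R(\omega)=\sum_i\lambda_i\varphi_1(\ip{b_i}\omega)$. By \eqref{frame}, $\|\nabla^2R\|\le1/2$. For a random vector $V$ we write $\Pi_sV=\E[V|\mathcal F_s]-\E V$. The next lemma bounds the cost of a drift by the residual of its optimality equation.

\begin{lem}\label{lem:verif}
Let $u$ be adapted and square integrable with $\E u_s=0$. Put $X=B_1+\int_0^1u_s\,ds$ and $\mathcal I(u)=\E[R(X)+\frac12\int_0^1|u_s|^2ds]$. Then
\[
0\le\mathcal I(u)-\cE(\varphi_1)\le\E\int_0^1|u_s+\Pi_s\nabla R(X)|^2ds.
\]
\end{lem}

\begin{proof}
The lower bound follows from \eqref{follmer}, since $X$ is centered. Let $u^*$ be F\"ollmer's drift for the minimizer of $\cE(\varphi_1)$, so that $\mathcal I(u^*)=\cE(\varphi_1)$. Put $w=u^*-u$ and $\Delta=\int_0^1w_s\,ds$. Then $\E\Delta=0$, $|\Delta|^2\le\int_0^1|w_s|^2ds$, and
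\[
R(X+\Delta)\ge R(X)+\ip{\nabla R(X)}\Delta-\tfrac14|\Delta|^2.
\]
Because $\Delta$ is centered and $w$ is adapted, $\E\ip{\nabla R(X)}\Delta=\E\int_0^1\ip{\Pi_s\nabla R(X)}{w_s}ds$. Therefore
\[
\mathcal I(u^*)-\mathcal I(u)\ge\E\int_0^1\Big(\ip{u_s+\Pi_s\nabla R(X)}{w_s}+\tfrac14|w_s|^2\Big)ds,
\]
and we conclude by $\ip yw+|w|^2/4\ge-|y|^2$.
\end{proof}

We solve the equation $u_s=-\Pi_s\nabla R(X)$ order by order. Start from $\omega^{(0)}=B_1$, and write $\xi_i^{(j)}=\ip{b_i}{\omega^{(j)}}$. We give $\xi_i^{(j)}$ the \emph{weight} $j+1$, and weights add in products. For $j\ge1$ define
\begin{align}
Q_i^{(j)}&=\sum_{n\ge2}\frac1{n!}\sum_{j_1+\dots+j_n+n=j+1}\xi_i^{(j_1)}\cdots\xi_i^{(j_n)},\qquad V^{(j)}=\sum_i\lambda_iQ_i^{(j)}b_i,\nonumber\\
u_s^{(j)}&=-\Pi_sV^{(j)},\qquad\omega^{(j)}=\int_0^1u_s^{(j)}ds.\label{rec}
\end{align}
Thus $Q_i^{(j)}$ collects the monomials of weight $j+1$ in the formal series $\varphi_0'(\sum_l\xi_i^{(l)})$, and it involves only orders below $j$. Each of these variables lies in a finite sum of Wiener chaoses. The following estimate is the core of the paper.

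\begin{lem}\label{lem:core}
Let $A_i=\sum_{j=0}^{k-1}|\xi_i^{(j)}|^{1/(j+1)}$. Then $\sum_i\lambda_i\,\E A_i^{2k+2}\le C\eta$.
\end{lem}

\begin{proof}
We discard the indices with $\lambda_ib_i=0$, and put $g_i=|b_i|$ and $p_i=\lambda_ig_i^2$. For a random family $f=(f_i)$ and a random operator $M$ of finite rank, define
\[
\|f\|_q=\Big(\sum_ip_i\,\E|f_i|^q\Big)^{1/q},\qquad[M]_q=\big(\E\,\tr(MM^*)^{q/2}\big)^{1/q}.
\]
Both families of norms satisfy H\"older's inequality. Let $\zeta=\|g\|_{2k}=\eta^{1/(2k)}$. We need two inequalities of Berezin--Lieb type:
\begin{align}
\Big[\sum_i\lambda_if_i\,b_ib_i^t\Big]_q&\le\|f\|_q&&(q\ge1),\label{BL1}\\
\big\|(|M^*b_i|/g_i)_i\big\|_q&\le[M]_q&&(q\ge2).\label{BL2}
\end{align}
For \eqref{BL1}, let $e$ be a unit eigenvector of the matrix on the left. By \eqref{frame}, the numbers $\lambda_i\ip{b_i}e^2$ have sum at most one. By Jensen's inequality, the $q$-th power of the modulus of the eigenvalue is at most $\sum_i\lambda_i\ip{b_i}e^2|f_i|^q$. Summing over an eigenbasis proves \eqref{BL1}. For \eqref{BL2}, Jensen's inequality gives $p_i(|M^*b_i|/g_i)^q\le\lambda_i\ip{b_i}{(MM^*)^{q/2}b_i}$, and we sum over $i$ using \eqref{frame}.

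Let $D$ be the Malliavin derivative, so that $D\omega^{(j)}$ is a random operator from $L^2([0,1];\R^N)$ to $\R^N$. We prove by induction on $1\le j\le k-1$ that
\begin{align}\label{ind}
[D\omega^{(j)}]_{2k/j}\le C\zeta^j,\qquad\|\xi^{(j)}/g\|_{2k/j}\le C\zeta^j,\qquad\|\xi^{(j)}\|_{2k/(j+1)}\le C\zeta^{j+1}.
\end{align}
For $j=0$ the third bound holds because $\xi_i^{(0)}$ is normal with variance $g_i^2$. In place of the first bound we use that $D\omega^{(0)}$ has operator norm one.

By the product rule, $DV^{(j)}$ is a linear combination, with coefficients depending only on $j$, of operators
\[
\Big(\sum_i\lambda_if_i\,b_ib_i^t\Big)D\omega^{(l)},\qquad0\le l\le j-1,
\]
where $f_i$ is a monomial of weight $j-l$. The induction hypothesis and H\"older's inequality give $\|f\|_{2k/(j-l)}\le C\zeta^{j-l}$. By \eqref{BL1} and H\"older's inequality for operators, $[DV^{(j)}]_{2k/j}\le C\zeta^j$.

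The operator $D\Pi_sV$ is $\E[DV|\mathcal F_s]$ composed with the orthogonal projection on the functions supported in $[0,s]$ \cite[Proposition 1.2.8]{Nu}. Neither operation increases $[\,\cdot\,]_q$. Integrating in $s$ gives the first bound in \eqref{ind}. The variable $\xi_i^{(j)}$ is centered, so the Gaussian Poincar\'e inequality in $L^q$ \cite{Pi} gives
\[
\E|\xi_i^{(j)}|^q\le C_q\,\E|(D\omega^{(j)})^*b_i|^q.
\]
With $q=2k/j\ge2$ and \eqref{BL2}, this gives the second bound. The third follows by writing $\xi^{(j)}=g\cdot(\xi^{(j)}/g)$.

Finally, for $1\le j\le k-1$,
\begin{align*}
\sum_i\lambda_i\,\E|\xi_i^{(j)}|^{\frac{2k+2}{j+1}}
&=\sum_ip_i\,\E\Big[g_i^{\frac{2(k-j)}{j+1}}|\xi_i^{(j)}/g_i|^{\frac{2k+2}{j+1}}\Big]\\
&\le\|g\|_{2k}^{\frac{2(k-j)}{j+1}}\,\|\xi^{(j)}/g\|_{2k/j}^{\frac{2k+2}{j+1}}\le C\zeta^{2k}=C\eta.
\end{align*}
H\"older's inequality applies here because $\frac{k-j}{k(j+1)}+\frac{(k+1)j}{k(j+1)}=1$. For $j=0$ the same sum is a constant times $\eta$.
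\end{proof}

We can now bound the remainder of the expansion, whatever the dimension.

\begin{thm}\label{thm:exp}
For every $N$, all vectors $a_1,\dots,a_N$ of norm at most $\sigma$, and all $\lambda_1,\dots,\lambda_N\ge0$,
\begin{align}\label{exp}
\Big|F(\lambda)-\sum_{\ell=1}^kF_\ell(\lambda)\Big|\le C\sum_{i=1}^N\lambda_i\,G_\lambda(i,i)^{k+1},
\end{align}
where $C$ depends only on $k$ and $\sigma$.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:verif} to $u=\sum_{j=1}^{k-1}u^{(j)}$. Then $\xi_i=\ip{b_i}X=\sum_{j=0}^{k-1}\xi_i^{(j)}$, and
\[
u_s+\Pi_s\nabla R(X)=\Pi_s\sum_i\lambda_i\varepsilon_ib_i,\qquad\varepsilon_i=\varphi_1'(\xi_i)-\sum_{j=1}^{k-1}Q_i^{(j)}.
\]
We claim that $|\varepsilon_i|\le CA_i^{k+1}$. A monomial of weight $w$ is bounded by $A_i^w$. If $A_i\le1$, expand $\varphi_1'$ to order $k$ at zero. The monomials of weight at most $k$ cancel with the $Q_i^{(j)}$, and the rest is $O(A_i^{k+1})$. If $A_i>1$, then $|\varphi_1'(\xi_i)|\le|\xi_i|$ and all the $|Q_i^{(j)}|$ are at most $CA_i^k$. This proves the claim. By \eqref{frame}, $|\sum_i\lambda_i\varepsilon_ib_i|^2\le\sum_i\lambda_i\varepsilon_i^2$. Lemmas~\ref{lem:verif} and~\ref{lem:core} then give $|\mathcal I(u)-\cE(\varphi_1)|\le C\eta$.

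The same argument, with $|\varphi_1(x)|\le x^2$ when $A_i>1$, shows that $\varphi_1(\xi_i)$ differs by $O(A_i^{2k+2})$ from the sum of the monomials of weight at most $2k+1$ in its Taylor series. Using \eqref{FE} and Lemmas~\ref{lem:trunc} and~\ref{lem:core}, we obtain
\begin{align}\label{cn}
\Big|F(\lambda)-F_1(\lambda)-\sum_{n=1}^{2k-1}c_n\Big|\le C\eta.
\end{align}
Here $c_n$ gathers the contributions to $\E R(X)$ of the monomials of weight $n+2$, and the terms $\frac12\E\int_0^1\ip{u_s^{(j)}}{u_s^{(l)}}ds$ with $j+l=n$ and $j,l\le k-1$.

To identify the $c_n$, replace $(a_i,\lambda_i)$ by $(\sqrt\hbar\,a_i,\lambda_i/\hbar)$ with $0<\hbar\le1$. The matrix $K$ does not change, and $b_i$ becomes $\sqrt\hbar\,b_i$. By \eqref{rec}, $u^{(j)}$ and $\omega^{(j)}$ are multiplied by $\hbar^{j/2}$. So $c_n$ is multiplied by $\hbar^{n/2}$, and $\eta$ by $\hbar^k$. Comparing \eqref{cn} with \eqref{classical} as $\hbar\to0$, we find $c_{2\ell-2}=F_\ell(\lambda)$ for $2\le\ell\le k$, and $c_n=0$ for odd $n$.
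\end{proof}

\subsection{Bounds That Are Uniform in the Number of Terms}

We return to a general $T$. The next lemma shows that the geometry of the field controls $\eta_k$, however large $\lambda$ is.

\begin{lem}\label{lem:entropy}
For every finite measure $\lambda$ and every $\delta>0$,
\[
\int_{\{G_\lambda(x,x)\le\delta^2\}}G_\lambda(x,x)^{k+1}\lambda(dx)\le4(k+1)8^kJ_k(\delta).
\]
In particular $\eta_k(\lambda)\le CJ_k(\sigma)$. Moreover,
\begin{align}\label{compare}
\eta_k(\lambda_{\theta,h})\le e^{(k+2)\sigma|h-h'|}\,\eta_k(\lambda_{\theta,h'}).
\end{align}
\end{lem}

\begin{proof}
If $a_x=c+\int f(y)a_y\,\lambda(dy)$, then Cauchy--Schwarz gives $G_\lambda(x,x)\le|c|^2+\int f^2d\lambda$. Split $T$ into at most $n(r)$ Borel sets whose images in $\cH$ have diameter at most $2r$. If $x$ lies in such a set $E$ and $\lambda(E)>0$, the choice $f=\mathbf 1_E/\lambda(E)$ gives $G_\lambda(x,x)\le4r^2+1/\lambda(E)$. So each set that meets $\{G_\lambda(x,x)>8r^2\}$ has mass at most $1/(4r^2)$, and
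\[
\lambda\{x:G_\lambda(x,x)>8r^2\}\le n(r)/(4r^2).
\]
The integral in the statement is at most $\int_0^{\delta^2}(k+1)t^k\lambda\{G_\lambda(x,x)>t\}\,dt$, and we substitute $t=8r^2$. The second claim follows from $G_\lambda(x,x)\le\sigma^2$. For \eqref{compare}, the two measures are within a factor $e^{\sigma|h-h'|}$ of each other. The same then holds for the operators $K$ and for the diagonals of $G$.
\end{proof}

From now on $\lambda_\theta=\lambda_{\theta,h_\theta}$, with $h_\theta$ as in \eqref{M}.

\begin{prop}\label{prop:laplace}
Under Assumption A, for every $m$ and every $\theta>0$,
\begin{gather}
\lambda_\theta\le M_\theta\le e^{\sigma^2/2}\lambda_\theta,\label{lamM}\\
|\log\cL(\theta)-\log\cL_k(\theta)|\le CJ_k(\sigma),\label{global}\\
|\log\cL(\theta)-\log\cL_k(\theta)|+|\log\cL(\theta)+\Gamma_k(\theta,h_\theta)|\le C'\eta_k(\lambda_\theta),\label{local}
\end{gather}
where $C'$ depends only on $k$, $\sigma$ and an upper bound for $J_k(\sigma)$.
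\end{prop}

\begin{proof}
Let first $T$ be finite. Then \eqref{lamM} follows from Jensen's inequality and \eqref{subg}. Theorem~\ref{thm:exp} and Lemma~\ref{lem:entropy} give
\[
|\Gamma(\theta,h)-\Gamma_k(\theta,h)|\le C\eta_k(\lambda_{\theta,h})\le CJ_k(\sigma).
\]
With Lemma~\ref{lem:var}, this proves \eqref{global} and bounds the second term in \eqref{local}. If $\Gamma_k(\theta,h)\le\Gamma_k(\theta,h_\theta)$, strong convexity forces $|h-h_\theta|^2\le CJ_k(\sigma)$. For such $h$, \eqref{compare} gives $\Gamma_k(\theta,h)\ge-\log\cL(\theta)-C'\eta_k(\lambda_\theta)$. This bounds the first term.

For general $T$, take finite Borel partitions with mesh tending to zero, and move the mass of each cell to one of its points. The corresponding sums tend to $S$ almost surely. Hence $\cL(\theta)$, $\E_\theta e^{Y(x)}$ and $h_\theta$ are the limits of their discrete versions. Since $a$ is uniformly continuous, $K$ converges in trace norm and $G$ converges uniformly. So $\Gamma_k$ and $\eta_k$ converge, uniformly for $h$ in bounded sets. The discrete versions satisfy $\Gamma_k\ge|h|^2/2-CJ_k(\sigma)$, because $F\ge0$. All the infima may therefore be taken over one fixed ball, and the inequalities pass to the limit.
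\end{proof}

\begin{rem}
For a finite sum, the error can also be certified without reference to $J_k$. Suppose that $\hat h$ minimizes $\Gamma_k(\theta,\cdot)$ over the unit ball centered at $\hat h$. Suppose also that $\epsilon=Ce^{(k+2)\sigma}\eta_k(\lambda_{\theta,\hat h})<1/4$, with $C$ from \eqref{exp}. Then $|\log\cL(\theta)+\Gamma_k(\theta,\hat h)|\le\epsilon$. Indeed, $|\Gamma-\Gamma_k|\le\epsilon$ on the ball. If $h_\theta$ were outside the ball, a unit step from $\hat h$ towards $h_\theta$ would decrease $\Gamma$ by at least $1/2$, which is impossible.
\end{rem}

Log-concavity turns \eqref{global} into an estimate of the distribution function at all thresholds.

\begin{thm}\label{thm:all}
Let Assumption A hold and let $\gamma>\operatorname{ess\,inf}S$. Put $\Psi_k(\theta)=e^{\theta\gamma}\cL_k(\theta)/\theta$ and
\[
\alpha_k(\gamma)=\frac1{2\pi}\Big(\inf_{\theta>0}\Psi_k(\theta)\Big)^2\int_0^\infty\frac{d\theta}{\Psi_k(\theta)}.
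\]
Then $|\log\alpha(\gamma)-\log\alpha_k(\gamma)|\le C(1+J_k(\sigma))$. In particular, for a given field the bound does not depend on $\gamma$, on the number and position of the sampling points, or on their weights.
\end{thm}

\begin{proof}
Let $\Psi(\theta)=e^{\theta\gamma}\cL(\theta)/\theta=\int e^{-\theta(x-\gamma)}\alpha(x)\,dx$. This function tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $\theta_0$. The density
\[
f(x)=e^{-\theta_0(x-\gamma)}\alpha(x)/\Psi(\theta_0)
\]
is log-concave with mean $\gamma$. Let $\tau^2$ be its variance. By \eqref{onedim}, $f(\gamma)\asymp1/\tau$ with universal constants.

The function $w\mapsto\int e^{-w(x-\gamma)}f(x)\,dx$ equals $\Psi(\theta_0+w)/\Psi(\theta_0)$ for $w>-\theta_0$, and is infinite otherwise. By \eqref{onedim}, it is bounded by a universal constant for $|w|\tau\le1/2$, and it is at least $ce^{c|w|\tau}$ for all $w$, with $c>0$ universal. Hence $\Psi(\theta_0)\int_0^\infty d\theta/\Psi(\theta)\asymp1/\tau$, and
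\[
\alpha(\gamma)=\Psi(\theta_0)f(\gamma)\asymp\Psi(\theta_0)^2\int_0^\infty\frac{d\theta}{\Psi(\theta)}.
\]
We replace $\Psi$ by $\Psi_k$ using \eqref{global}.
\end{proof}

\subsection{Vanishing Relative Error}

Here $Y$ and $m$ are fixed. We first describe the tilted law for large $\theta$.

\begin{lem}\label{lem:equil}
Let Assumption A hold, let $\sigma_*>0$, and let $t=\log\theta\to\infty$.
\begin{enumerate}
\item[(i)] The measures $\sigma_*^2M_\theta/t$ are bounded, and each weak limit point is an equilibrium measure.
\item[(ii)] $M_\theta(T\setminus O)\to0$ for every open set $O\supset T_0$.
\item[(iii)] $\var_\theta[\theta S]\sim\E_\theta[\theta S]=M_\theta(T)\sim t/\sigma_*^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U_\theta(x)=\int\ip{a_x}{a_y}M_\theta(dy)=-\ip{a_x}{h_\theta}$. By \eqref{lamM}, the density $f=dM_\theta/dm$ satisfies
\begin{align}\label{dens}
t-U_\theta\le\log f\le t-U_\theta+\sigma^2/2.
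\end{align}
Since $-f\log f\le1$, we get
\[
\sigma_*^2M_\theta(T)^2\le\int U_\theta\,dM_\theta\le(t+\sigma^2/2)M_\theta(T)+m(T).
\]
Thus $M_\theta(T)=O(t)$. Suppose that $M_\theta/t\to\nu'$ along a subsequence. Then $U_\theta/t$ converges uniformly to $U(x)=\int\ip{a_x}{a_y}\nu'(dy)$. If $U<1$ at some point, \eqref{dens} and the full support of $m$ make $M_\theta(T)$ exponentially large in $t$. So $U\ge1$, and in particular $\nu'\ne0$. Also by \eqref{dens}, $M_\theta$ tends to zero on compact subsets of $\{U>1\}$. So $U=1$ on the support of $\nu'$, and $|\int a\,d\nu'|^2=\nu'(T)$. For every probability measure $\nu$,
\[
1\le\int U\,d\nu\le\nu'(T)^{1/2}\Big|\int a\,d\nu\Big|,
\]
with equality for $\nu=\nu'/\nu'(T)$. This measure is therefore an equilibrium measure, $\nu'(T)=1/\sigma_*^2$, and $U=v$. This proves (i), (ii) and the asymptotics of $M_\theta(T)$.

The second derivative of the concave function $t\mapsto\log\cL(e^t)$ is $\var_\theta[\theta S]-M_\theta(T)$, so $\var_\theta[\theta S]\le M_\theta(T)$. For the lower bound, let $\Xi=Z(h_*)+\theta\int ve^Ydm$. Integration by parts in the direction $h_*$, along which $Y$ has derivative $v$, gives
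\[
\E_\theta\Xi=0,\qquad\E_\theta[\Xi\,\theta S]=\int v\,dM_\theta,\qquad\E_\theta\Xi^2=|h_*|^2+\int v^2dM_\theta.
\]
From $\var_\theta[\theta S-\Xi]\ge0$ we deduce
\[
\var_\theta[\theta S]\ge M_\theta(T)-|h_*|^2-\int(1-v)^2dM_\theta.
\]
The last integral is $o(t)$ by (i).
\end{proof}

\begin{prop}\label{prop:inv}
Let Assumption A hold and let $\sigma_*>0$. As $\gamma\to0$,
\[
\alpha(\gamma)\sim\frac{\sigma_*}{\sqrt{2\pi\log(1/\gamma)}}\;\inf_{\theta>0}e^{\theta\gamma}\cL(\theta),
\]
and the minimizer satisfies $\theta\gamma\sim\log(1/\gamma)/\sigma_*^2$.
\end{prop}

\begin{proof}
The minimizer solves $\E_\theta S=\gamma$. By Lemma~\ref{lem:equil}, it exists for small $\gamma$, it tends to infinity, and $\theta\gamma\sim\log\theta/\sigma_*^2$. It follows that $\log\theta\sim\log(1/\gamma)$.

Let $s^2=\var_\theta[\theta S]\sim\log(1/\gamma)/\sigma_*^2$ and $W=\theta(S-\gamma)/s$. Under $P_\theta$ the variable $W$ is centered. The second derivative at $w$ of its cumulant generating function is $\var_{\theta(1-w/s)}[\theta S]/s^2$. By Lemma~\ref{lem:equil}(iii), this tends to $1$ locally uniformly in $w$. So $W$ is asymptotically standard normal, and so is $W+W'/s$ for an independent standard exponential variable $W'$. The density of $W+W'/s$ at $x$ is
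\[
s\,e^{-sx}\,\frac{\alpha(\gamma+sx/\theta)}{e^{\theta\gamma}\cL(\theta)}.
\]
It is log-concave, so its value at $x=0$ tends to $1/\sqrt{2\pi}$.
\end{proof}

To cover the degenerate case we need a conditioned form of \eqref{Lk}. For $0<\delta\le\sigma$, let $\cH_\delta$ be the span of the centers of a minimal covering of $\{a_x\}$ by balls of radius $\delta$. Its dimension is at most $n(\delta)$. Projecting $a_x$ on $\cH_\delta$ and on its orthogonal complement splits $Y$ into independent fields $Y'$ and $Y''$. Let $\cL_k^\delta(\theta)$ be the expectation, over $Y'$, of formula \eqref{Lk} written for the field $Y''$ and the measure $e^{Y'}m$. This is a Gaussian integral in at most $n(\delta)$ variables. The coordinates of $Y'$ play the part of the dominant component of \cite{ABKT}.

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption A hold. This is the case for every field that is $H$-H\"older in mean square on a compact subset of $\R^d$, with $k=\lfloor d/(2H)\rfloor+1$.
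\begin{enumerate}
\item[(i)] Under Assumption B, as $\gamma\to0$,
\[
\alpha(\gamma)\sim\frac{\sigma_*}{\sqrt{2\pi\log(1/\gamma)}}\;\inf_{\theta>0}e^{\theta\gamma}\cL_k(\theta).
\]
\item[(ii)] For all $m$, $\theta$ and $\delta$, we have $|\log\cL(\theta)-\log\cL_k^\delta(\theta)|\le CJ_k(\delta)$. If $\sigma_*>0$, the equivalence in (i) holds without Assumption B when $\cL_k$ is replaced by $\cL_k^{\delta(\gamma)}$, for any function $\delta(\gamma)$ that tends to zero.
\end{enumerate}
\end{thm}

\begin{proof}
For (i), we first show that $\eta_k(\lambda_\theta)\to0$ as $\theta\to\infty$. By Lemma~\ref{lem:equil}(i), it suffices to do so along a sequence on which $\sigma_*^2M_\theta/t$ tends to an equilibrium measure $\nu$. The operators $\int a\otimes a\,d(\sigma_*^2M_\theta/t)$ then converge in norm to $P_\nu=\int a\otimes a\,d\nu$. Fix $w>0$. By \eqref{lamM}, $\lambda_\theta\ge w\sigma_*^2M_\theta/t$ for large $\theta$. Hence, uniformly in $x$,
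\[
G_{\lambda_\theta}(x,x)\le\ip{a_x}{(I+wP_\nu)^{-1}a_x}+o(1).
\]
As $w\to\infty$, the first term on the right decreases to the squared distance from $a_x$ to the closed span of $\{a_y:y\in\operatorname{supp}\nu\}$. By Assumption B this distance vanishes on $T_0$.

Let $\delta>0$. By Dini's theorem, we can choose $w$ so that the first term is less than $\delta^2/2$ on $T_0$, and hence on an open set $O\supset T_0$. For large $\theta$, Lemma~\ref{lem:entropy} gives
\[
\eta_k(\lambda_\theta)\le CJ_k(\delta)+\sigma^{2k+2}M_\theta(T\setminus O).
\]
The last term tends to zero by Lemma~\ref{lem:equil}(ii), and $J_k(\delta)\to0$ as $\delta\to0$. So $\eta_k(\lambda_\theta)\to0$, and \eqref{local} shows that $\cL_k(\theta)\sim\cL(\theta)$.

For $\theta$ in a bounded interval, $e^{\theta\gamma}\cL(\theta)$ and $e^{\theta\gamma}\cL_k(\theta)$ are bounded below uniformly in $\gamma$, by \eqref{global}. Their infima over all $\theta$ tend to zero with $\gamma$. The two infima are therefore equivalent, and Proposition~\ref{prop:inv} gives (i).

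For (ii), the field $Y''$ has variance at most $\delta^2$, and its covering numbers are at most $n(r)$. Conditionally on $Y'$, we apply \eqref{global} to $Y''$ and $e^{Y'}m$. The error is at most $CJ_k(\delta)$ for every value of $Y'$. Taking the expectation proves the first claim, and the second follows from Proposition~\ref{prop:inv}.
\end{proof}

\section{An Explicit Example}

Let $T=\R^d/\mathbb Z^d$ with the Lebesgue measure $m$. For $0<H<1$ and $\kappa>0$, consider the stationary field with covariance
\begin{align}\label{torus}
\E[Y(x)Y(y)]=\sum_{n\in\mathbb Z^d}\frac{e^{2\pi i\,n\cdot(x-y)}}{\kappa+|2\pi n|^{d+2H}}.
\end{align}
It is $H$-H\"older in mean square. Its only equilibrium measure is $m$, and $\sigma_*^2=1/\kappa$. Assumptions A and B thus hold with
\[
k=\lfloor1/\beta\rfloor=\lfloor d/(2H)\rfloor+1,\qquad\beta=\frac{2H}{d+2H}.
\]
Define
\[
G_\infty(y)=\frac1{(2\pi)^d}\int_{\R^d}\frac{e^{iq\cdot y}}{1+|q|^{d+2H}}\,dq,\qquad f_1=\frac{G_\infty(0)}{2(1-\beta)}.
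\]
For $\ell\ge2$, let $f_\ell$ be the sum \eqref{Fl} with kernel $G_\infty(x-y)$ and Lebesgue measure on $\R^d$, one vertex being fixed at the origin. Let $\beta_1,\beta_2,\dots$ be the Taylor coefficients of the local minimum near $w=1$ in
\begin{align}\label{series}
\min_w\Big\{w-1-\log w+\sum_{\ell=1}^kf_\ell\,x^\ell w^{1-\ell\beta}\Big\}=\sum_{j\ge1}\beta_jx^j.
\end{align}
This minimum is analytic for small $x$, by the implicit function theorem.

\begin{thm}\label{thm:torus}
For the field \eqref{torus} there is a constant $c>0$ such that, as $L=\log(1/\gamma)\to\infty$,
\[
\alpha(\gamma)\sim\frac c{\sqrt L}\exp\Big(-\frac{\kappa L^2}2-\sum_{j=1}^k\beta_j(\kappa L)^{1-j\beta}\Big).
\]
Here $\beta_1=f_1>0$ and, when $k\ge2$, $\beta_2=-\frac1{12}\int_{\R^d}G_\infty(y)^3dy<0$.
\end{thm}

\begin{proof}
We first evaluate the corrections at the measure $\lambda m$, for a large number $\lambda$. Put $\bar\lambda=\lambda+\kappa$ and $R=\bar\lambda^{1/(d+2H)}$. Poisson's formula gives
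\[
G_{\lambda m}(x,y)=\bar\lambda^{-\beta}\sum_{n\in\mathbb Z^d}G_\infty(R(x-y+n)).
\]
The only singularity of the Fourier transform of $G_\infty$ is of order $|q|^{d+2H}$ at the origin, so $|G_\infty(y)|=O((1+|y|)^{-2d-2H})$. Therefore
\[
\frac d{d\lambda}F_1(\lambda m)=\tfrac12G_{\lambda m}(0,0)=\tfrac12G_\infty(0)\bar\lambda^{-\beta}+O(\bar\lambda^{-2}),
\]
and $F_1(\lambda m)=f_1\lambda^{1-\beta}+c_0+o(1)$ for a constant $c_0$.

In the integral attached to a graph $(V,E)$, fix one vertex, unfold the edges of a spanning tree to $\R^d$, and rescale by $R$. This extracts the factor
\[
\lambda^{|V|}\bar\lambda^{-\beta|E|}R^{-d(|V|-1)}=\lambda^{1-\ell\beta}(1+O(1/\lambda)).
\]
The remaining edges carry periodized kernels, which are uniformly bounded. They differ from $G_\infty$ by $O(R^{-2d-2H})$ when all tree edges have length at most $R/(2|V|)$. The other configurations contribute $O(R^{-d-2H})=O(1/\lambda)$. Hence $F_\ell(\lambda m)=f_\ell\lambda^{1-\ell\beta}+o(1)$ for $\ell\ge2$.

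Put $\Lambda=\kappa L$ and $y=\theta\gamma$. By Proposition~\ref{prop:inv}, we may restrict the infimum over $\theta$ to $y\in[\Lambda/2,2\Lambda]$. By translation invariance, $h_\theta$ is a multiple of $h_*$ and $\lambda_\theta$ is a multiple of $m$. Its mass lies in $[\Lambda/C_0,C_0\Lambda]$ for a constant $C_0\ge2$, by \eqref{lamM} and Lemma~\ref{lem:equil}. We saw that $\eta_k(\lambda_\theta)\to0$. So \eqref{local} shows that $-\log\cL(\theta)$ is, up to $o(1)$, the minimum of $\Gamma_k$ over the multiples of $h_*$ for which the mass $\lambda$ lies in this interval. As $|h_*|^2=\kappa$, we obtain
\begin{multline*}
-\log\big(e^{\theta\gamma}\cL(\theta)\big)=\frac{\kappa L^2}2+c_0+(\Lambda\log y-y)\\
+\min_\lambda\Big\{\lambda-\Lambda\log\lambda+\sum_{\ell=1}^kf_\ell\lambda^{1-\ell\beta}+\frac\kappa2\log^2\frac y\lambda\Big\}+o(1).
\end{multline*}
The term $\log^2(y/\lambda)$ is bounded on our range. Hence, with or without this term, the optimal $y$ and $\lambda$ are both equivalent to $\Lambda$, and dropping it changes the optimal value by $o(1)$. We may then take $y=\Lambda$ and $\lambda=\Lambda w$. By \eqref{series}, the maximum over $y$ is
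\[
\frac{\kappa L^2}2+c_0+\Lambda\sum_{j\ge1}\beta_j\Lambda^{-j\beta}+o(1).
\]
The terms with $j>k$ contribute $o(1)$, and Proposition~\ref{prop:inv} gives the formula.

Expanding \eqref{series} to second order gives $\beta_1=f_1$ and $\beta_2=f_2-(1-\beta)^2f_1^2/2$. Since $f_2=G_\infty(0)^2/8-\frac1{12}\int G_\infty^3$, the value of $\beta_2$ follows. The integral is positive because $G_\infty$ has a positive Fourier transform.
\end{proof}

The Fourier transform of $G_\infty$ lies between $0$ and $1$, so $\int G_\infty^3\le G_\infty(0)\int G_\infty^2\le G_\infty(0)^2$. Thus $f_2\ge G_\infty(0)^2/24>0$. Leaving $F_2$ out of the above computation would therefore change the result by an unbounded factor whenever $H<d/2$.

For $d=2$ and $H=1/2$, which is the regularity of exponentially correlated shadowing in the plane, we have $\beta=1/3$, $k=3$ and $G_\infty(0)=1/(3\sqrt3)$. After absorbing the term $j=3$ in the constant, the theorem reads
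\[
\alpha(\gamma)\sim\frac{c'}{\sqrt L}\exp\Big(-\frac{\kappa L^2}2-\frac{(\kappa L)^{2/3}}{4\sqrt3}+\frac{(\kappa L)^{1/3}}{12}\int_{\R^2}G_\infty(y)^3dy\Big).
\]
For $d=1$ and $H=1/10$, the sum in the exponent runs over the powers $L^{5/6},L^{4/6},\dots,L^{1/6}$ and a constant.

\section{Conclusion}

We studied the left-tail of sums and integrals of correlated Log-normal variates when the number of terms is not fixed. We bounded the error of the saddle-point expansion at every order by one sum, with a constant that depends only on the order and on the largest variance. For a H\"older field, a finite order makes this sum bounded, and the distribution function is then known within a bounded factor, uniformly in the threshold and in the sampling. When $\sigma_*>0$, the relative error of the formula vanishes in the tail, either under the non-degeneracy Assumption B or after conditioning on slowly many coordinates. When $\sigma_*=0$, as for a process started at zero, we obtain for the distribution function only the bounded factor. Turning the drifts \eqref{rec} into an unbiased estimator with bounded relative error is a natural next question.

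\begin{thebibliography}{99}

\bibitem{ABKT} M.-S. Alouini, N. Ben Rached, A. Kammoun, and R. Tempone. On the efficient simulation of the left-tail of the sum of correlated log-normal variates. arXiv:1705.07635, 2017.

\bibitem{AJR} S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa. Exponential family techniques for the lognormal left tail. \emph{Scandinavian Journal of Statistics}, 43(3):774--787, 2016.

\bibitem{BG} N. Barashkov and M. Gubinelli. A variational method for $\Phi^4_3$. \emph{Duke Mathematical Journal}, 169(17):3339--3415, 2020.

\bibitem{BSM} Z. I. Botev, R. Salomone, and D. Mackinlay. Accurate computation of the distribution of sums of dependent log-normals with applications to the Black--Scholes model. arXiv:1705.03196, 2017.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

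\bibitem{CS} M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electronic Journal of Statistics}, 4:254--270, 2010.

\bibitem{Et} P. Etingof. Mathematical ideas and notions of quantum field theory. arXiv:2409.03117, 2024.

\bibitem{Fo} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69, pages 156--163. Springer, 1985.

\bibitem{GJR} J. Gatheral, T. Jaisson, and M. Rosenbaum. Volatility is rough. \emph{Quantitative Finance}, 18(6):933--949, 2018.

\bibitem{Gud} M. Gudmundson. Correlation model for shadow fading in mobile radio systems. \emph{Electronics Letters}, 27(23):2145--2146, 1991.

\bibitem{GT} A. Gulisashvili and P. Tankov. Tail behavior of sums and differences of log-normal random variables. \emph{Bernoulli}, 22(1):444--493, 2016.

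\bibitem{Jac} R. Jackiw. Functional evaluation of the effective potential. \emph{Physical Review D}, 9:1686--1701, 1974.

\bibitem{KK} A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

\bibitem{KW} T. Komorowski and M. Wi\'sniewolski. Tails of Gaussian exponential functionals: kernel matching in the quadratic regime. arXiv:2612.19802, 2026.

\bibitem{LAJR} P. J. Laub, S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa. Approximating the Laplace transform of the sum of dependent lognormals. \emph{Advances in Applied Probability}, 48(A):203--215, 2016.

\bibitem{Le} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49(3):885--899, 2013.

\bibitem{Liu} J. Liu. Tail approximations of integrals of Gaussian random fields. \emph{Annals of Probability}, 40(3):1069--1104, 2012.

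\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30(3):307--358, 2007.

\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{Pi} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\end{thebibliography}
\end{document}
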